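# Factorised Representations over Restricted Databases: A Dichotomy for Binary Relations and Its Failure at Arity Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on factorised representations of join results usually fix a query and then choose a hard database. We reverse the roles and ask on which classes of databases *every* join query can be factorised succinctly. Our format is that of $\{\cup,\times\}$-circuits (d-representations).

Our main result answers this question for all classes of databases whose relations have arity at most two. Only two behaviours occur. Either every fixed join query has a representation of size $n^{1+o(1)}$, where $n$ is the number of elements of the database, or there are $k$-variable queries that need size $n^{\Omega(k)}$. The first case holds exactly when the class is *locally separable*, a condition on deleting bicliques that does not mention queries, and then formulas suffice. The theorem is unconditional and assumes no closure property of the class. It extends to relations of higher arity that have single-attribute keys. It concerns the size of representations and not the time needed to find them.

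Our second result shows that the dichotomy fails for one unrestricted ternary relation. There the optimal exponent can be finite but arbitrarily large, and it can also grow as $\Theta(\sqrt k)$.

## 1 Introduction

Factorised databases store the result of a query as a circuit built from unions and Cartesian products [19]. Such a $\{\cup,\times\}$-circuit can be far smaller than the list of result tuples, and it still supports tasks such as enumeration; see [3] for a survey.

The influence of the *query* on circuit size is well understood for bounded arity. Olteanu and Závodný [19] gave upper bounds in terms of tree decompositions. Berkholz and Vinall-Smeeth [6, 7] showed that the worst-case size is $N^{\Theta(\mathrm{tw})}$, where $N$ is the size of the database and $\mathrm{tw}$ is the treewidth of the query. Their hard databases are random, so this bound says nothing about data known to have some structure. We study the other half of the problem: *on which databases do all join queries have small factorisations?* Neither sparsity nor first-order expressiveness gives the answer.

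**Example 1.** Let $S_t$ be the clique $K_t$ with every edge subdivided once, and let $n$ be its number of vertices. These graphs are 2-degenerate. Nevertheless, we will see that some $k$-variable join queries need circuits of size $n^{\Omega(k)}$ on them.

The complement of $S_t$ is dense, and first-order logic defines the same relations in it as in $S_t$. But its edge relation is a union of $O(\log n)$ bicliques $X\times Y$. Choosing one biclique for each atom of a query leaves only conditions on single variables. Hence every fixed join query has a representation of size $n(\log n)^{O(1)}$ on the complements.

We identify a join query with a relational structure $\mathcal A$, a database with a structure $\mathcal B$, and the query result with the set $\mathrm{Hom}(\mathcal A,\mathcal B)$ of homomorphisms. The query is fixed, and sizes are measured in the number $n$ of elements of $\mathcal B$. If every element occurs in a tuple, then $n$ and $N$ are polynomially related. For a class $\mathsf B$ of databases, let $e_k(\mathsf B)$ be the infimum of all $c\ge0$ such that every query with at most $k$ variables has circuits of size $O(n^c)$ on $\mathsf B$. Listing the result shows that $e_k(\mathsf B)\le k$.

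Informally, a class is *locally separable* if, for each fixed radius $r$ and each set $W$ of at least two elements, one can delete the edges of $n^{o(1)}$ bicliques so that no ball of radius $r$ contains more than half of $W$ (Definition 6). Our main result says that this is the exact dividing line.

**Theorem 2.** *Let $\mathsf B$ be any class of finite structures over a finite signature of arity at most two.*

1. *If $\mathsf B$ is locally separable, then for every $\mathcal A$ and every $\varepsilon>0$, the sets $\mathrm{Hom}(\mathcal A,\mathcal B)$ with $\mathcal B\in\mathsf B$ have $\{\cup,\times\}$-formulas of size $O(n^{1+\varepsilon})$.*
2. *Otherwise there is a $\delta>0$ with the following property. For every large $k$ there is an $\mathcal A$ with at most $k$ elements such that, for arbitrarily large $\mathcal B\in\mathsf B$, every $\{\cup,\times\}$-circuit for $\mathrm{Hom}(\mathcal A,\mathcal B)$ has size at least $n^{\delta k}$.*

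*In particular, either $e_k(\mathsf B)\le1$ for all $k$, or $e_k(\mathsf B)=\Theta(k)$.*

Thus circuits of size $O(n^{100})$, or even $n^{o(k)}$, for all join queries on such a class imply formulas of almost linear size for all of them. Circuits and formulas have the same dividing line here. This differs from restrictions on the query, where circuits are governed by treewidth and formulas by treedepth [22].

We derive Theorem 2 from upper and lower bounds that hold for each individual database (Theorems 10 and 11). We then extend it to unions of conjunctive queries, to relations of any arity with single-attribute keys, and, for graphs, to minor-closed classes of queries (Corollaries 15–17).

Our second result shows that some assumption on relations of higher arity is necessary.

**Theorem 3.** *Let $\sigma$ be a finite signature with a symbol of arity at least three.*

1. *For every $c$ there is a hereditary class $\mathsf B$ of $\sigma$-structures with $c<\sup_k e_k(\mathsf B)<\infty$.*
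2. *There is a hereditary class $\mathsf B$ of $\sigma$-structures with $e_k(\mathsf B)=\Theta(\sqrt k)$.*

**Techniques.** For the upper bound we first iterate local separators until every ball is smaller than the current set of elements by a polynomial factor. Consider a homomorphism. If the atoms it maps into deleted bicliques disconnect the query, it lies in a product of results of smaller queries. Otherwise its image lies in a small ball. We group these balls by a sparse cover in the sense of Awerbuch and Peleg [4] and recurse. The recursion has constant depth, and taking the radius much larger than the depth keeps the total overlap below $n^\varepsilon$.

For the lower bound we use combinatorial rectangles [9] and the matching lemma of [7]. The new difficulty is that we cannot choose the database, and it may contain very large bicliques. We apply linear programming duality to a set without a small local separator. This gives a flow along short walks that puts little weight on any one biclique. The flow defines a weighting of the query result under which the relevant rectangles are light. Marx [15] uses flows in lower bounds in a related way, but on the side of the query.

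For Theorem 3 we construct a ternary relation in which each nontrivial atom can be verified on any two of its three variables. A circuit can exploit this choice, but only to a limited extent. To bound the gain we cut a circuit at two gates simultaneously.

**Further related work.** Berkholz, Mengel and Wilhelm [5] classify the *fixed* structures $\mathcal B$ that admit circuits of size polynomial in $\mathcal A$. In our setting $\mathcal B$ grows, so the questions are different.

For sparse databases, Toruńczyk [24] compiles aggregate queries into linear-size circuits on classes of bounded expansion, and Schweikardt, Segoufin and Vigny [23] enumerate first-order queries on nowhere dense classes. Bressan, Goldberg, Meeks and Roth [10] prove conditional hardness of pattern counting on subgraph-closed classes that are somewhere dense. Recently, monadically dependent graph classes were shown to have almost bounded merge-width [11] and tractable first-order model checking [12]. All these tractable graph classes are locally separable, and so are classes that are not monadically dependent (Proposition 18).

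Our definition is modelled on the separator characterisations of nowhere denseness [17] and monadic dependence [8]. These use vertex deletions and edge complementations, respectively, where we use biclique deletions. The jump in Theorem 2 resembles the jump in edge density between nowhere dense and somewhere dense classes [16].

## 2 Preliminaries

**Functions and sets.** We write $[n]=\{1,\dots,n\}$, and $D^X$ for the set of maps from $X$ to $D$. For $F\subseteq D^X$ and $Y\subseteq X$, let $F|_Y$ be the set of restrictions to $Y$. If $F$ and $G$ have disjoint domains, then $F\times G$ consists of all unions of a map in $F$ with a map in $G$.

A *box* is a set of the form $\{f: f(x)\in L_x\text{ for all }x\in X\}$. We call $F$ a *$Y$-rectangle* if, for all $f,f'\in F$, the map that agrees with $f$ on $Y$ and with $f'$ elsewhere belongs to $F$. The symbol $\log$ denotes the binary logarithm.

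**Graphs.** Graphs are finite, simple and undirected. An *$r$-ball* is the set of vertices at distance at most $r$ from some vertex. We write $N[v]$ and $N[Z]$ for closed neighbourhoods. A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ smaller neighbours. A graph with $v$ vertices and treewidth $w$ has at most $wv$ edges, and subdividing edges does not decrease treewidth.

**Structures and homomorphisms.** Signatures are finite and relational, and structures are finite and nonempty. The universes of $\mathcal A$ and $\mathcal B$ are $A$ and $B$. We call the elements of a query *variables* and its tuples *atoms*. A *homomorphism* maps each tuple of $R^{\mathcal A}$ into $R^{\mathcal B}$, for every symbol $R$. We write $\mathcal A[X]$ for the substructure induced by $X$. A class is *hereditary* if it is closed under induced substructures.

A signature is *binary* if all arities are at most two. An *arc* of $\mathcal B$ is a triple $(R,a,b)$ with $R$ of arity two and $(a,b)\in R^{\mathcal B}$. Graphs are structures with one symmetric relation. Constants in bounds on size may depend on the signature, the class, the query and $\varepsilon$.

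## 3 Circuits and Local Separators

We use the circuit model of [7].

**Definition 4.** A *$\{\cup,\times\}$-circuit* is a directed acyclic graph with one output gate. Its inputs carry labels $x\mapsto d$. Every other gate has two children and is labelled $\cup$ or $\times$. Let $\mathrm{var}(g)$ be the set of variables on inputs at or below $g$. The children of a $\cup$-gate must have equal variable sets, and the children of a $\times$-gate must have disjoint ones. An input computes the one map given by its label, and the other gates compute the union or product of their children. A *formula* is a circuit whose graph is a tree.

Let $\mathrm{size}(F)$ be the least number of gates in a circuit computing $F$, with $\mathrm{size}(\emptyset)=0$. Unions need not be disjoint, so our circuits need not be deterministic.

### 3.1 Read-Once Sets

A set $F\subseteq D^X$ is *read-once* if it has a formula in which no input label is repeated. Let $\mathrm{ro}(F)$ be the least number of read-once sets with union $F$. This is a variant of the readability of Olteanu and Závodný [18].

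**Lemma 5.** *The following hold whenever the operations are defined.*

1. *$\mathrm{ro}(F\cup G)\le \mathrm{ro}(F)+\mathrm{ro}(G)$ and $\mathrm{ro}(F\times G)\le\mathrm{ro}(F)\,\mathrm{ro}(G)$.*
2. *Intersecting with a box, or restricting to a nonempty set of variables, increases neither $\mathrm{ro}$ nor $\mathrm{size}$.*
3. *If the sets $U_i\subseteq D$ are pairwise disjoint and $F_i\subseteq U_i^X$, then $\mathrm{ro}(\bigcup_iF_i)\le\max_i\mathrm{ro}(F_i)$.*
4. *Every $F\subseteq D^X$ has a formula of size at most $2|X||D|\,\mathrm{ro}(F)$.*

*Proof.* Part 1 follows from distributivity.

To intersect with a box, delete the forbidden inputs. Working upwards, delete each $\times$-gate that has lost a child and each $\cup$-gate that has lost both children. Bypass each $\cup$-gate that has lost one child, and discard gates that no longer lead to the output. To restrict to $Y$, delete the gates that have no variable in $Y$ and bypass the $\times$-gates left with one child. This is correct because every gate computes a nonempty set. Both operations preserve read-once formulas, which proves part 2.

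For part 3, choose an optimal cover of each $F_i$. For each $j$, the $j$th members of these covers use disjoint sets of input labels, so their union is read-once. Part 4 holds because a read-once formula has at most $|X||D|$ leaves. ∎

### 3.2 Local Separators

Let $\mathcal B$ be a structure over a binary signature $\sigma$. A *biclique* of $\mathcal B$ is a triple $K=(R,X,Y)$ with $X\times Y\subseteq R^{\mathcal B}$. It *covers* the arcs $(R,a,b)$ with $a\in X$ and $b\in Y$. For a family $\mathcal K$ of bicliques, let $\mathcal B-\mathcal K$ be the graph on $B$ in which distinct $a,b$ are adjacent if some arc $(R,a,b)$ or $(R,b,a)$ is covered by no member of $\mathcal K$.

**Definition 6.** Let $W\subseteq B$ with $|W|\ge2$. A family $\mathcal K$ of bicliques is an *$r$-local separator* for $W$ if every $r$-ball of $\mathcal B-\mathcal K$ contains at most $|W|/2$ elements of $W$. Let $\mathrm{sep}_r(\mathcal B)$ be the least $s\ge1$ such that every such $W$ has an $r$-local separator with at most $s$ members.

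A class $\mathsf B$ is *locally separable* if $\mathrm{sep}_r(\mathcal B)=O(|B|^\varepsilon)$ on $\mathsf B$, for every integer $r\ge1$ and every $\varepsilon>0$.

Any element can be isolated by deleting at most $2|\sigma|$ stars. Hence $\mathrm{sep}_r(\mathcal B)$ is well defined and is $O(|B|)$.

## 4 Lower Bounds via Rectangles

A *proof tree* of a circuit is obtained by starting at the output and following both children of each $\times$-gate and one child of each $\cup$-gate. It has exactly one input for each variable, so it spells a map. The circuit computes exactly the maps spelled by its proof trees. Incomparable nodes of a proof tree have disjoint variable sets.

For gates $g,g'$, let $\mathcal R_{g,g'}$ be the set of maps spelled by proof trees that contain both. Put $\mathcal R_g=\mathcal R_{g,g}$. The case $g=g'$ of the next lemma is the standard link between circuits and rectangles [9].

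**Lemma 7.** *The set $\mathcal R_{g,g'}$ is a $\mathrm{var}(g')$-rectangle contained in $\mathcal R_g$.*

*Proof.* The containment is immediate. Take two proof trees containing $g$ and $g'$, and replace the subtree at $g'$ in the second by the one from the first. The result is a proof tree that contains $g'$ and spells the required map. It also contains $g$, provided that $g$ lies in the subtree at $g'$ in both trees or in neither.

Suppose $g$ lies in that subtree in one tree. Then $\mathrm{var}(g)\subseteq\mathrm{var}(g')$, so the two gates are comparable in the other tree. Since the circuit is acyclic, they occur there in the same order. ∎

We choose gates using the following result. It combines the existence of sets without small balanced separators [20] with the matching lemma of Berkholz and Vinall-Smeeth.

**Lemma 8** ([7, Section 5]). *Let $\ell\ge1$ be an integer and let $H$ be a graph with $\mathrm{tw}(H)>9\ell$. There is a set $S$ of $6\ell+1$ vertices with the following property. Whenever each side of a bipartition of $V(H)$ contains at least a third of $S$, there are $\ell$ disjoint edges between the sides.*

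For every set $S$ of at least two variables, each proof tree contains a gate $g$ with
$$|S|/3\le|\mathrm{var}(g)\cap S|\le 2|S|/3. \tag{1}$$
Indeed, a lowest gate containing more than two thirds of $S$ is a $\times$-gate, and its child with the larger share of $S$ satisfies (1). This gives the form in which we use Lemma 8.

**Corollary 9.** *Let $H$ be a graph on some of the variables of a circuit, with $\mathrm{tw}(H)>9\ell$. Every proof tree contains a gate $g$ such that $H$ has $\ell$ disjoint edges, each with exactly one end in $\mathrm{var}(g)$.*

## 5 The Dichotomy for Binary Signatures

Fix a binary signature $\sigma$. We obtain Theorem 2 from two bounds on individual databases. The first is an upper bound.

**Theorem 10.** *Let $\mathcal A$ be a $\sigma$-structure with $m$ arcs, and let $\varepsilon>0$. There are $\rho$ and $C$ such that every $\sigma$-structure $\mathcal B$ with $n$ elements satisfies*
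$$\mathrm{ro}(\mathrm{Hom}(\mathcal A,\mathcal B))\le C\,n^\varepsilon\,\mathrm{sep}_\rho(\mathcal B)^m .$$

The hard queries are subdivisions. A *shape* $\tau$ of length $j\ge1$ is a sequence of $j$ symbols of arity two, each marked as forward or backward. A *$\tau$-walk* from $a_0$ to $a_j$ is a sequence $a_0,\dots,a_j$ whose $i$th step is an arc with the $i$th symbol and direction of $\tau$. We regard the shape as part of the walk. A walk *meets* a biclique if the biclique covers one of its arcs.

For a bipartite graph $H$ with sides $V_1,V_2$, form the structure $H^\tau$ by replacing each edge with a path of shape $\tau$. The path starts in $V_1$, ends in $V_2$ and has new internal vertices.

**Theorem 11.** *Let $r\ge1$, and let $\mathcal B$ be a $\sigma$-structure with $n$ elements and $s=\mathrm{sep}_r(\mathcal B)\ge2$. There is a shape $\tau$ of length at most $2r$ such that, for every integer $\ell\ge1$ and every bipartite graph $H$ with $\mathrm{tw}(H)>9\ell$,*
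$$\mathrm{size}(\mathrm{Hom}(H^\tau,\mathcal B))\ge c\left(\frac{s}{\log n}\right)^{\ell}.$$
*Here $c>0$ depends only on $\sigma$, $r$ and $H$.*

### 5.1 Upper Bound

We first improve the factor two in Definition 6 to any factor $t$.

**Lemma 12.** *Let $U\subseteq B$ and $t\ge1$. There is a family $\mathcal K$ of at most $2t^2\,\mathrm{sep}_{2r}(\mathcal B)$ bicliques such that every $r$-ball of $\mathcal B-\mathcal K$ contains at most $\max(1,|U|/t)$ elements of $U$.*

*Proof.* Start with $\mathcal K=\emptyset$. While some $r$-ball meets $U$ in a set $W$ with $|W|>\max(1,|U|/t)$, add a smallest $2r$-local separator for $W$ to $\mathcal K$.

Before such a step, all ordered pairs in $W^2$ are at distance at most $2r$. After it, at most half of them are. Distances never decrease. Each step therefore permanently moves more than $|U|^2/(2t^2)$ pairs of $U^2$ to distance greater than $2r$. Hence there are at most $2t^2$ steps. ∎

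The next lemma is a version of the sparse covers of [4]. We include its short proof.

**Lemma 13.** *Let $G$ be a graph with $n$ vertices and let $q\ge1$ be an integer. There are at most $p=n^{1/q}(1+\ln n)$ families of vertex sets such that:*

1. *the members of each family are pairwise disjoint;*
2. *each member is contained in a $2q$-ball;*
3. *each closed neighbourhood $N[v]$ is contained in a member of some family.*

*Proof.* Let $Z$ be the set of vertices for which condition 3 does not yet hold. We build one more family, starting with $Z'=Z$. Choose $v\in Z'$, and let $Z_i$ be the set of vertices of $Z'$ at distance at most $2i$ from $v$ in $G$. Since $|Z_0|=1$ and $|Z_q|\le n$, some $i<q$ satisfies $|Z_{i+1}|\le n^{1/q}|Z_i|$. Add $N[Z_i]$ to the family and remove $Z_{i+1}$ from $Z'$. Repeat until $Z'$ is empty.

The set $N[Z_i]$ lies in the $2q$-ball around $v$. All vertices remaining in $Z'$ have distance at least three from $Z_i$, so the members are disjoint. The family establishes condition 3 for at least $n^{-1/q}|Z|$ vertices of $Z$. After $j$ families at most $n\exp(-jn^{-1/q})$ vertices remain, and this is less than one for $j=\lfloor n^{1/q}\ln n\rfloor+1\le p$. ∎

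*Proof of Theorem 10.* Let $k=|A|$, and choose
$$L=\lceil4(m+1)/\varepsilon\rceil,\qquad q=\lceil4kL/\varepsilon\rceil,\qquad r=2qk,\qquad\rho=2r.$$
With $p$ as in Lemma 13, put
$$t=n^{1/L},\qquad\lambda=2t^2\,\mathrm{sep}_\rho(\mathcal B),\qquad\Gamma=(L+1)2^kp^L.$$
For nonempty $X\subseteq A$, let $F_X=\mathrm{Hom}(\mathcal A[X],\mathcal B)$, and let $m(X)$ be the number of arcs of $\mathcal A[X]$. We prove by induction on $|X|$ that
$$\mathrm{ro}(F_X)\le\Gamma^{|X|-1}\lambda^{m(X)}. \tag{2}$$
For $X=A$ this gives the theorem, because $t^{2m}\le n^{\varepsilon/2}$ and $p^{kL}=O(n^{\varepsilon/2})$.

If $|X|=1$, then $\mathrm{ro}(F_X)\le1$. Suppose $|X|\ge2$, and put $\beta=2^k\Gamma^{|X|-2}\lambda^{m(X)}$. By a second induction, on $i=0,\dots,L$, we show that
$$\mathrm{ro}(F_X\cap U^X)\le(i+1)p^i\beta\quad\text{for all }U\subseteq B\text{ with }|U|\le t^i. \tag{3}$$
The case $i=L$ and $U=B$ is (2). For $i=0$, the set in (3) contains at most one map.

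Let $i\ge1$. By Lemma 12 there is a family $\mathcal K$ of at most $\lambda$ bicliques such that every $r$-ball of $\mathcal B-\mathcal K$ contains at most $t^{i-1}$ elements of $U$. Call $f\in F_X\cap U^X$ *split* if $X$ has a partition into nonempty sets $Y,Z$ such that $f$ maps every arc between $Y$ and $Z$ to an arc covered by $\mathcal K$.

*Split maps.* Choose a partition $(Y,Z)$ and, for each arc between its parts, a biclique of $\mathcal K$ with the same relation symbol. The maps in $U^X$ that send each of these arcs into its chosen biclique form a box $Q$. Every map in $Q$ satisfies all atoms between $Y$ and $Z$. Therefore
$$(F_Y\times F_Z)\cap Q\subseteq F_X\cap U^X,$$
and every split map lies in one of these sets.

By Lemma 5 and (2), each such set has $\mathrm{ro}$ at most $\Gamma^{|X|-2}\lambda^{m(Y)+m(Z)}$. There are at most $2^k$ partitions, each with at most $\lambda^{m(X)-m(Y)-m(Z)}$ choices of bicliques. Thus the split maps are covered by at most $\beta$ read-once subsets of $F_X\cap U^X$.

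*The remaining maps.* If $f$ is not split, the arcs whose images are uncovered connect $X$. Any two values of $f$ are then at distance at most $k$ in $\mathcal B-\mathcal K$. Let $G$ be the graph on $B$ that joins distinct elements at distance at most $k$ in $\mathcal B-\mathcal K$, and apply Lemma 13 to $G$. The image of $f$ lies in a closed neighbourhood of $G$, and hence in a member $P$ of one of the families.

Every member $P$ lies in an $r$-ball of $\mathcal B-\mathcal K$, so $|P\cap U|\le t^{i-1}$. For each family $\mathcal P$, Lemma 5(3) and the case $i-1$ of (3) give
$$\mathrm{ro}\Big(\bigcup_{P\in\mathcal P}\big(F_X\cap(P\cap U)^X\big)\Big)\le i\,p^{i-1}\beta.$$
Summing over the families and adding the split maps gives at most $ip^i\beta+\beta\le(i+1)p^i\beta$ read-once sets. This proves (3). ∎

### 5.2 Lower Bound

We turn a set without a small separator into a flow that puts little weight on each biclique.

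**Lemma 14.** *Under the assumptions of Theorem 11, there are a nonempty set $W\subseteq B$, a shape $\tau$ of length at most $2r$, and weights $\phi(P)\ge0$ on the $\tau$-walks with the following properties. Let $\psi(a,b)$ be the total weight of the walks from $a$ to $b$, and let $\psi_K(a,b)$ be the total weight of those that meet the biclique $K$. For independent uniform $a,b\in W$:*

1. *$\psi(a,b)\le1$ always;*
2. *$\mathbb E\,\psi(a,b)\ge\gamma$;*
3. *$\mathbb E\,\psi_K(a,b)\le\theta$ for every biclique $K$.*

*Here $\gamma>0$ and $\theta=O(\log n/s)$, where $\gamma$ and the hidden constant depend only on $\sigma$ and $r$.*

*Proof.* Choose $W$ with $|W|\ge2$ that has no $r$-local separator with at most $s-1$ members. Let $\mathcal P$ be the set of walks, of all shapes of length at most $2r$, between distinct elements of $W$. Then $|\mathcal P|\le M:=(2|\sigma|n)^{2r+1}$. Put $\theta=(\ln M)/(s-1)$.

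Consider the linear program that maximises $\sum_{P\in\mathcal P}y_P$ over $y\ge0$, subject to
$$\sum_{P\text{ from }a\text{ to }b}y_P\le|W|^{-2}\quad\text{for all }a,b\in W,\qquad\sum_{P\text{ meets }K}y_P\le\theta\quad\text{for all }K.$$
We claim that its optimum is at least $1/32$. Otherwise duality gives $z_{ab}\ge0$ and $w_K\ge0$ with
$$|W|^{-2}\sum_{a,b}z_{ab}+\theta\sum_Kw_K<\frac1{32}$$
such that every $P\in\mathcal P$ from $a$ to $b$ satisfies
$$z_{ab}+\sum_{K\text{ met by }P}w_K\ge1.$$

Call $(a,b)$ *heavy* if $z_{ab}\ge1/2$. Fewer than $|W|^2/16$ pairs are heavy. Let $\mathcal P'$ be the set of walks in $\mathcal P$ whose pair of ends is not heavy. Each of them meets bicliques of total weight greater than $1/2$, while $w:=\sum_Kw_K<1/(32\theta)$.

If $\mathcal P'$ is nonempty, sample $s-1$ bicliques independently with probabilities $w_K/w$. A given walk in $\mathcal P'$ meets none of them with probability at most $\exp(-16\theta(s-1))=M^{-16}$. By the union bound, there is a family $\mathcal K$ of at most $s-1$ bicliques such that every walk in $\mathcal P'$ meets one of them. If $\mathcal P'$ is empty, take $\mathcal K=\emptyset$.

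Distinct elements of $W$ at distance at most $2r$ in $\mathcal B-\mathcal K$ are joined by a walk in $\mathcal P$ whose arcs are all uncovered. They therefore form a heavy pair. Since $\mathcal K$ is not a separator for $W$, some $r$-ball contains $u>|W|/2\ge1$ elements of $W$. This gives $u(u-1)\ge u^2/2>|W|^2/8$ heavy pairs, a contradiction. The claim follows.

Take an optimal $y$. There are at most $(2|\sigma|)^{2r+1}$ shapes, so some shape $\tau$ carries weight at least $\gamma:=(2|\sigma|)^{-2r-1}/32$. Set $\phi(P)=|W|^2y_P$ on the $\tau$-walks in $\mathcal P$, and $\phi(P)=0$ on all other $\tau$-walks. ∎

*Proof of Theorem 11.* Take $W,\tau,\phi$ from Lemma 14. A homomorphism $f$ from $H^\tau$ to $\mathcal B$ consists of values on $V(H)$ and, for each edge $e$ of $H$, a $\tau$-walk $P_e(f)$ between the values of its ends. Define
$$\nu(f)=|W|^{-|V(H)|}\prod_{e\in E(H)}\phi(P_e(f))$$
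if $f(V(H))\subseteq W$, and $\nu(f)=0$ otherwise.

Let $a_v$, for $v\in V(H)$, be independent and uniform in $W$. We write edges as $uv$ with $u\in V_1$. Using $\psi\le1$ and then Jensen's inequality twice, we obtain
$$\nu(\mathrm{Hom}(H^\tau,\mathcal B))=\mathbb E\prod_{uv\in E(H)}\psi(a_u,a_v)\ \ge\ \mathbb E\prod_{u\in V_1,\,v\in V_2}\psi(a_u,a_v)\ \ge\ \gamma^{|V_1||V_2|}.$$

Consider a circuit for $\mathrm{Hom}(H^\tau,\mathcal B)$. Call a gate $g$ *crossing* if $H$ has disjoint edges $u_1v_1,\dots,u_\ell v_\ell$, each with exactly one end in $\mathrm{var}(g)$. By Corollary 9, the sets $\mathcal R_g$ of the crossing gates cover all homomorphisms.

Fix a crossing gate $g$. The path replacing $u_iv_i$ contains an arc $(R,x,y)$ with exactly one end in $\mathrm{var}(g)$. By Lemma 7, any value taken by $x$ in $\mathcal R_g$ can be combined with any value taken by $y$. Since $\mathcal R_g$ consists of homomorphisms,
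$$K_i=\big(R,\ \{f(x):f\in\mathcal R_g\},\ \{f(y):f\in\mathcal R_g\}\big)$$
is a biclique. For every $f\in\mathcal R_g$, the walk $P_{u_iv_i}(f)$ meets $K_i$. Bounding the contribution of every other edge by one, and using the disjointness of the $\ell$ edges, we get
$$\nu(\mathcal R_g)\le\mathbb E\prod_{i=1}^{\ell}\psi_{K_i}(a_{u_i},a_{v_i})=\prod_{i=1}^{\ell}\mathbb E\,\psi_{K_i}(a_{u_i},a_{v_i})\le\theta^\ell.$$
The circuit therefore has at least $\gamma^{|V_1||V_2|}\theta^{-\ell}$ gates. ∎

### 5.3 The Dichotomy and Its Extensions

*Proof of Theorem 2.* Part 1 follows from Theorem 10 and Lemma 5(4).

Suppose $\mathsf B$ is not locally separable. Then there are $r$ and $\eta>0$ such that $\mathrm{sep}_r(\mathcal B)\ge n^\eta$ for arbitrarily large $\mathcal B\in\mathsf B$. Theorem 11 assigns one of finitely many shapes to each of them, so a single shape $\tau$ serves for arbitrarily large ones. Hence, for every bipartite $H$ with $\mathrm{tw}(H)>9\ell$,
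$$\mathrm{size}(\mathrm{Hom}(H^\tau,\mathcal B))\ge n^{\eta\ell/2}\quad\text{for arbitrarily large }\mathcal B\in\mathsf B. \tag{4}$$

Bounded-degree expanders have treewidth linear in their size [13], and subdividing each edge once makes them bipartite. So there is a constant $c_0$ such that, for every $\ell$, some bipartite $H$ with $\mathrm{tw}(H)>9\ell$ has $|V(H)|+|E(H)|\le c_0\ell$. Then $H^\tau$ has at most $2rc_0\ell$ variables and at most $2rc_0\ell$ atoms. Taking $\ell=\lfloor k/(2rc_0)\rfloor$ proves part 2. ∎

**Corollary 15.** *On a locally separable class over a binary signature, the answers to every fixed non-Boolean union of conjunctive queries, possibly with atoms $x\ne y$, have formulas of size $O(n^{1+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Number the elements in binary. Distinct elements differ in some bit, so the relation $\ne$ is a union of $2\lceil\log n\rceil$ bicliques. Adding it to the structures therefore preserves local separability. Now apply Theorem 10, and use Lemma 5 for projections and unions. ∎

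For a structure $\mathcal B$ of any arity, form $\mathcal B^{(2)}$ by replacing each relation of arity at least three with all its projections onto two positions. Call $\mathcal B$ *pairwise determined* if each replaced relation is the join of these projections. This holds if each replaced relation has a single-attribute key, because the projections involving the key determine the tuple.

**Corollary 16.** *Let $\mathsf B$ be a class of pairwise determined structures over any finite signature. Then conclusion 1 of Theorem 2 holds for $\mathsf B$ if $\{\mathcal B^{(2)}:\mathcal B\in\mathsf B\}$ is locally separable, and conclusion 2 holds otherwise.*

*Proof.* Every join query over $\mathcal B$ is equivalent to one over $\mathcal B^{(2)}$ on the same variables. Conversely, every join query over $\mathcal B^{(2)}$ is a projection of one over $\mathcal B$, with a bounded number of new variables per atom. The hard queries above have $O(k)$ atoms, and projection does not increase circuit size. ∎

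We can also restrict queries and databases at the same time.

**Corollary 17.** *Let $\mathsf A$ be a class of graphs that is closed under minors or closed under subdividing edges, and let $\mathsf B$ be any class of graphs. The following are equivalent.*

1. *There is a $c$ such that every query in $\mathsf A$ has circuits of size $O(n^c)$ on $\mathsf B$.*
2. *$\mathsf A$ has bounded treewidth or $\mathsf B$ is locally separable.*

*Proof.* Condition 2 implies condition 1 by [19] and Theorem 2. Suppose condition 2 fails. Then $\mathsf A$ contains bipartite graphs $H$ of arbitrarily large treewidth, together with all their subdivisions. This is immediate if $\mathsf A$ is closed under subdivision. If $\mathsf A$ is minor-closed, then it contains all planar graphs [21], and we take grids. Over a graph, $H^\tau$ has the same homomorphisms as a subdivision of $H$. So (4) refutes condition 1. ∎

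### 5.4 Examples of Locally Separable Classes

A graph class is *nowhere dense* if, for every $j$, some clique with each edge subdivided $j$ times is not a subgraph of any member. It is *monadically dependent* if no fixed first-order interpretation produces all graphs from vertex-coloured members. Nowhere dense classes are monadically dependent [1].

A *$\kappa$-flip* of a graph is obtained by partitioning its vertices into at most $\kappa$ parts and complementing the edges between some pairs of parts, where a part may be paired with itself. We use the following special case of the flip-separability theorem of Bonnet et al. [8]. For a monadically dependent class and a radius $\rho$, there is a $\kappa$ such that every member $G$, for every vertex set $W$ with $|W|\ge2$, has a $\kappa$-flip in which each $\rho$-ball contains at most $|W|/2$ vertices of $W$.

**Proposition 18.**

1. *Monadically dependent graph classes are locally separable.*
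2. *A subgraph-closed graph class is locally separable if and only if it is nowhere dense.*
3. *For each $d$, the complements of $d$-degenerate graphs form a locally separable class. For $d\ge2$ this class is not monadically dependent.*

*Proof.* (1) Fix $r$ and $q$. Given $G$ and $W$, take a $\kappa$-flip $G'$ as above for $\rho=4qr$, and apply Lemma 13 to $G'$. Consider one of the families. Number its members from one, and give each vertex the number of the member containing it, or zero if there is none.

For a bit position and a bit value, let $X$ be the set of vertices $v$ whose number has that value in that position and for which $N_{G'}[v]$ lies in a member. Let $Y$ be the set of vertices whose number has the other value there. These sets are disjoint, and $G'$ has no edges between them. The parts of the flip divide $X\times Y$ into at most $\kappa^2$ products, each complete or empty in $G$. Put all the complete ones, over all families and bits, into $\mathcal K$. Then $|\mathcal K|=O(n^{1/q}\log^2n)$.

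Let $(a,b)$ be an arc of $G$ whose ends are at distance greater than $4q$ in $G'$. A member containing $N_{G'}[a]$ does not contain $b$. The numbers of $a$ and $b$ in that family differ, so $\mathcal K$ covers the arc. Thus each $r$-ball of $G-\mathcal K$ lies in a $\rho$-ball of $G'$, and $\mathcal K$ is an $r$-local separator for $W$. As $q$ is arbitrary, part 1 follows.

(2) One direction follows from part 1. For the other, a subgraph-closed class that is not nowhere dense contains, for some $j\ge1$, the $j$-subdivision of every $K_t$. This graph has $O(t^2)$ vertices and no 4-cycle, so its bicliques are stars. Each star meets only subdivided edges incident with one branch vertex. After deleting fewer than $t/2$ stars, more than $t/2$ branch vertices remain pairwise at distance at most $j+1$. Taking $W$ to be the set of branch vertices gives $\mathrm{sep}_{j+1}\ge t/2=\Omega(\sqrt n)$.

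(3) We use random separation as in [14]. Orient a $d$-degenerate graph with out-degrees at most $d$, and colour its vertices independently and uniformly with $0,1,2$. For $i=1,2$, let $X_i$ be the set of vertices of colour $i$ all of whose out-neighbours have colour $0$. Then $X_1\times X_2$ is a biclique of the complement. It contains any given ordered pair of distinct non-adjacent vertices with probability at least $3^{-2d-2}$. So $O(\log n)$ bicliques cover all arcs of the complement.

For $d\ge2$ the class contains the complements of the 1-subdivisions of all graphs. One fixed interpretation recovers a graph from such a complement once the branch vertices are coloured. ∎

Together with Theorem 2, the proofs of parts 2 and 3 establish the claims of Example 1.

## 6 Intermediate Exponents at Arity Three

We now prove Theorem 3. It suffices to treat one ternary symbol $R$, since further positions can be left unconstrained and further relations can be made complete.

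Let $\mathcal G$ be a set of 3-element subsets of $[m]$. We call the elements of $[m]$ *points*. The structure $\mathcal B(\mathcal G)$ has the 2-element subsets of $[m]$ as its universe. Its relation is defined by
$$(x,y,z)\notin R\iff x,y,z\text{ are the three 2-element subsets of a 3-element set outside }\mathcal G.$$
So $R$ imposes a condition only when its arguments form a triangle, and any two sides of a triangle determine it. Every induced substructure with $n$ elements has between $n$ and $n^3$ tuples. The failure of the dichotomy therefore persists if size is measured in tuples.

### 6.1 Upper Bound

Call $\mathcal G$ *$D$-sparse* if every nonempty set of $v\le\sqrt{\log m}$ points contains fewer than $Dv$ triples of $\mathcal G$.

**Lemma 19.** *Let $\mathcal A$ have $k$ variables, and let $\mathcal B$ be an induced substructure of $\mathcal B(\mathcal G)$ with $n\ge2$ elements. Then $\mathrm{Hom}(\mathcal A,\mathcal B)$ has a formula of size $O(n^{\sqrt{2k}}\log n)$. If $\mathcal G$ is $D$-sparse with $D\ge1$, and $2k\le\sqrt{\log m}$, then it also has one of size $O(n^{6D}\log n)$. The hidden constants depend only on $k$.*

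*Proof.* At most $2n$ points occur in $\mathcal B$. By colour coding [2], there are $O(\log n)$ colourings of these points with $2k$ colours such that each set of at most $2k$ points is coloured injectively by one of them.

A *plan* consists of one such colouring $\chi$, a linear order on the colours, and a map $\pi$ that assigns a set of two colours to each variable. There are $O(\log n)$ plans. An atom is *active* if the $\pi$-values of its variables are the three sides of a triangle of colours. The largest colour of that triangle is its *apex*. The atom *ties* the two of its variables whose $\pi$-values contain the apex.

Let $F$ be the set of maps $f:A\to B$ such that:

- $\chi(f(x))=\pi(x)$ for every variable $x$;
- $f(x)\cup f(y)\in\mathcal G$ whenever an active atom ties $x$ and $y$;
- $f(x)=f(y)$ whenever each of $x,y$ is tied by some atom and $\pi(x)=\pi(y)$.

Every $f\in F$ is a homomorphism. Indeed, if $f$ maps an atom to a triangle, the first condition makes that atom active. The second condition then puts the triangle in $\mathcal G$.

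Group the tied variables by the larger colour of their $\pi$-value, and put every other variable in a group of its own. Each condition involves only one group, so $F$ is a product over the groups. Define the *width* $d$ of the plan as the largest number of distinct $\pi$-values in a group. Each factor contains at most $n^d$ maps. Hence $F$ has a formula of size $O(n^d)$.

It remains to cover all homomorphisms by plans of small width. Given a homomorphism $f$, choose $\chi$ injective on the at most $2k$ points in its image, and put $\pi(x)=\chi(f(x))$. Then $f$ maps each active atom to a triangle, which must belong to $\mathcal G$. So $f\in F$ for every order of the colours.

The $\pi$-values form a graph with at most $k$ edges. Such a graph is $\lfloor\sqrt{2k}\rfloor$-degenerate, and a degeneracy order gives width at most $\sqrt{2k}$.

Under the sparsity assumption, every nonempty set of colours has a member that lies in fewer than $3D$ of the active triangles inside the set. Remove such colours one at a time, making each the largest of those remaining. Every colour is then the apex of fewer than $3D$ distinct triangles, so the width is at most $6D$.

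In either case, take the union over all plans whose width is within the stated bound. ∎

### 6.2 Defining the Hard Instances

Fix an integer $\ell\ge2$ and put $h=720\ell$. The query $\mathcal T_h$ has a variable $ij$ for each edge of $K_h$ and an atom for each triangle of $K_h$. The order of the arguments is irrelevant because $R$ is symmetric.

Let $\mathcal C$ be the set of tuples $a\in[m]^h$ with distinct entries, any three of which form a member of $\mathcal G$. Each $a\in\mathcal C$ gives a homomorphism $f_a$ from $\mathcal T_h$ to $\mathcal B(\mathcal G)$, defined by $f_a(ij)=\{a_i,a_j\}$.

**Definition 20.** For a set $E$ of 2-element sets of points and $P,Q\subseteq[m]$, let
$$E(P,Q)=\{\{u,v\}\in E:u\in P,\ v\in Q\}.$$
A point $c$ is *exceptional for $E$* if there are $P,Q\subseteq[m]\setminus\{c\}$ such that $|E(P,Q)|\ge m^{3/2}$ and $e\cup\{c\}\in\mathcal G$ for every $e\in E(P,Q)$.

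**Lemma 21.** *For every sufficiently large $m$ there is a set $\mathcal G=\mathcal G_{h,m}$ such that:*

1. *$|\mathcal C|\ge m^{h-1}$;*
2. *$\mathcal G$ is $4h^3$-sparse;*
3. *every $E$ has at most $3\sqrt m$ exceptional points.*

*Proof.* Include each triple independently with probability $p=m^{-1/h^3}$. For large $m$ we have $p\le1/2$ and
$$\mathbb E|\mathcal C|=m(m-1)\cdots(m-h+1)\,p^{\binom h3}\ge m^{h-1/6}/2.$$
Since $|\mathcal C|\le m^h$, property 1 holds with probability at least $m^{-1/6}/2-1/m\ge1/m$.

For $v\le\sqrt{\log m}$ we have $2^{v^3}\le m^v$. Property 2 therefore fails with probability at most
$$\sum_{1\le v\le\sqrt{\log m}}m^v\,2^{v^3}p^{4h^3v}\le\sum_{v\ge1}m^{-2v}\le2m^{-2}.$$

Put $u=\lceil3\sqrt m\rceil$. There are at most $2^{m^2/2}(m4^m)^u$ ways to choose $E$, together with $u$ distinct points and sets $P,Q$ for each point. If such a choice witnesses that all $u$ points are exceptional, it prescribes at least $um^{3/2}/3\ge m^2$ distinct members of $\mathcal G$. They are all present with probability at most $2^{-m^2}$. So property 3 fails with probability at most $2^{-m^2/2+O(m^{3/2})}$.

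For large $m$, all three properties thus hold with positive probability. ∎

### 6.3 Analysis

Suppose the edges of $K_h$ are coloured with two colours. For $z\in[h]$, let $\Lambda_z$ be the graph on the variables $iz$ with $i\ne z$ in which $iz$ and $jz$ are adjacent if they have the same colour and $ij$ has the other colour. Call $z$ *rich* if $\mathrm{tw}(\Lambda_z)>9\ell$.

**Lemma 22.** *If each colour is used on at least a third of the edges, then at least $\ell$ indices are rich.*

*Proof.* Two independent uniform edges differ in colour with probability at least $4/9$, and they intersect with probability at most $4/h$. Hence, for uniformly random distinct vertices $v_1,\dots,v_4$, the edges $v_1v_2$ and $v_3v_4$ differ in colour with probability at least $2/5$. In that event, one of the triangles $v_1v_2v_3$ and $v_2v_3v_4$ uses both colours. So at least $\binom h3/5\ge h^3/40$ triangles use both colours.

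Each such triangle contributes one edge to one graph $\Lambda_z$. Every $\Lambda_z$ has at most $h^2/2$ edges. Consequently at least $h/40\ge\ell$ of these graphs have at least $h^2/80$ edges. As they have fewer than $h$ vertices, their treewidth exceeds $h/80=9\ell$. ∎

**Lemma 23.** *For fixed $\ell$, every circuit for $\mathrm{Hom}(\mathcal T_h,\mathcal B(\mathcal G_{h,m}))$ has size $\Omega(m^{\ell/4-1/2})$.*

*Proof.* Take such a circuit with $s$ gates. For a gate $g$, let $E^g_{ij}=\{f(ij):f\in\mathcal R_g\}$. Let $X_g$ be the set of points that are exceptional for some $E^g_{ij}$. By Lemma 21, $|X_g|\le3h^2\sqrt m$.

For each $a\in\mathcal C$, fix a proof tree of $f_a$. Choose a gate $g$ in it that satisfies (1) for the set of all variables. Colour the edges of $K_h$ according to whether they lie in $\mathrm{var}(g)$. By Lemma 22 there are at least $\ell$ rich indices, and they depend only on $g$. We count the tuples $a$ in two cases.

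*Case 1: $a_z\in X_g$ for every rich $z$.* The number of these tuples is at most
$$s\,(3h^2\sqrt m)^\ell\,m^{h-\ell}=O(s\,m^{h-\ell/2}).$$

*Case 2: some rich $z$ has $c:=a_z\notin X_g$.* By Corollary 9, the same proof tree contains a gate $g'$ such that $\Lambda_z$ has $\ell$ disjoint edges, each with exactly one end in $\mathrm{var}(g')$. For one such edge $\{iz,jz\}$, define
$$P=\{u: f(iz)=\{u,c\}\text{ for some }f\in\mathcal R_{g,g'}\},$$
$$Q=\{v: f(jz)=\{v,c\}\text{ for some }f\in\mathcal R_{g,g'}\}.$$

We claim that $\{u,v,c\}\in\mathcal G$ whenever $u\in P$, $v\in Q$ and $\{u,v\}\in E^g_{ij}$. Since $\mathcal R_{g,g'}$ is a $\mathrm{var}(g')$-rectangle, it contains a map with $iz\mapsto\{u,c\}$ and $jz\mapsto\{v,c\}$. This map also belongs to the $\mathrm{var}(g)$-rectangle $\mathcal R_g$. By the definition of $\Lambda_z$, the variable $ij$ lies on the opposite side of that rectangle from both $iz$ and $jz$. So some map in $\mathcal R_g$ has the same two values and also $ij\mapsto\{u,v\}$. This map is a homomorphism, which proves the claim.

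Since $c$ is not exceptional for $E^g_{ij}$, the claim implies $|E^g_{ij}(P,Q)|<m^{3/2}$. Moreover, $\{a_i,a_j\}$ belongs to this set, because $f_a\in\mathcal R_{g,g'}$.

There are $O(s^2)$ choices of $g$, $g'$, $z$ and the $\ell$ edges. These edges determine $\ell$ disjoint pairs of indices, none containing $z$. Choose the other $h-2\ell$ entries of $a$, which include $c$. Each of the $\ell$ pairs $(a_i,a_j)$ then has at most $2m^{3/2}$ possible values. Case 2 therefore contains $O(s^2m^{h-\ell/2})$ tuples.

Together the two cases give $m^{h-1}\le|\mathcal C|=O(s^2m^{h-\ell/2})$, and the bound on $s$ follows. ∎

*Proof of Theorem 3.* Let $\mathsf B_h$ consist of the structures $\mathcal B(\mathcal G_{h,m})$ and their induced substructures. As $\mathcal B(\mathcal G_{h,m})$ has at most $m^2$ elements, Lemma 23 gives
$$e_k(\mathsf B_h)\ge\frac\ell8-\frac14\qquad\text{for all }k\ge\binom{720\ell}{2}. \tag{5}$$
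For each $k$, only finitely many $m$ violate $2k\le\sqrt{\log m}$. Lemmas 19 and 21 thus give $e_k(\mathsf B_h)\le24h^3$ for every $k$. Choosing $\ell$ large proves part 1.

For part 2, let $\mathsf B$ consist of all structures $\mathcal B(\mathcal G)$ and their induced substructures. Lemma 19 gives $e_k(\mathsf B)\le\sqrt{2k}$. Since $\mathsf B$ contains every $\mathsf B_h$, inequality (5) gives $e_k(\mathsf B)=\Omega(\sqrt k)$. ∎

## 7 Conclusions

For binary relations, local separability does for classes of databases what bounded treewidth does for classes of queries: it characterises when one polynomial exponent suffices for all query results. On the database side the gap is as large as possible, since the exponent is either at most one or linear in the number of variables. At arity three, intermediate behaviour occurs.

Three questions remain open. First, our upper bound uses separators without saying how to find them. On which locally separable classes can small circuits be constructed in fixed-parameter polynomial time? Second, our unions may overlap, so the circuits do not directly support exact counting. What is the dividing line for deterministic circuits over arbitrary classes of databases? Third, which growth rates of $e_k$ occur at arity three, and is there a structural description of the classes for which $e_k$ is bounded?
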